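\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\f}{\bs{f}}
\newcommand{\eps}{\bs{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}

\begin{document}
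\begin{center}
{\Large\bf Optimal designs for kernel ridge regression uniformly over long correlation ranges}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{8mm}\noindent{\bf Abstract}\quad
Mu, Xiong, and Shen proved that, on a grid, kernel ridge regression with the product exponential kernel stays consistent however fast the correlation range grows. We determine how far this guarantee can be improved by changing the penalty and the design. For every design and every product Mat\'ern kernel of smoothness $\nu$, the best training-point risk that holds uniformly over long ranges is given, up to a small remainder, by a combinatorial invariant of the design. The only penalties excluded are those that erase the highest-order interaction from the fit. Among designs with $N$ distinct points in dimension $d\geqslant2$, the smallest such risk is asymptotic to $d(\lfloor\nu\rfloor+1)\sigma^2N^{-1/d}$. The grid attains it, and every asymptotically optimal design differs from a Cartesian product in $o(N)$ points. Replication removes this curse of dimensionality, and we find how much is needed. For the exponential kernel and $d\geqslant3$, with at most $m\leqslant1/\eta$ replicates per site, a scale-uniform pointwise mean squared error $\eta$ requires order $\eta^{-d}m^{2-d}$ runs. Replicated sparse grids attain this order for $m\leqslant\eta^{-s}$ with any fixed $s<1$, and up to logarithms otherwise.

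\vspace{2mm}\noindent{\bf KEY WORDS:} Flat limit; Gaussian process regression; Grid design; Orthogonal array; Replication; Sparse grid.

\section{Introduction}\label{sec:intro}

Suppose that $N$ responses follow the model
\begin{equation}\label{nr}
y_i=f(\x_i)+\varepsilon_i,\qquad i=1,\ldots,N,
\end{equation}
where $f$ is an unknown function on $D=[0,1]^d$ and the experimenter chooses the design $X=(\x_1,\ldots,\x_N)$. In computer experiments, $f$ is commonly estimated by kernel ridge regression with a product correlation function. The scale parameter $\theta$, which is the reciprocal of the correlation range, is seldom known when $X$ is chosen. It is therefore useful to know which designs work at all scales, and how well.

Mu, Xiong, and Shen (2026) studied the uniform grid with the product exponential kernel \cite{mu}. They showed that a suitable penalty drives the training-point risk to zero exactly when $M_N=N/\theta_N^d\to\infty$. This criterion puts no lower limit on $\theta_N$, and their proof bounds the risk by $O(1/\log N)$ uniformly over $\theta\leqslant1$. They left open the optimal rates and the extension to other designs, Mat\'ern kernels, and $L_2$ recovery. At a fixed scale, Lin (2000) showed that tensor product spaces allow one-dimensional rates up to logarithms \cite{lin}.

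The limit $\theta\downarrow0$ for a fixed sample is known as the flat limit. Driscoll and Fornberg (2002) and Song et al.\ (2012) found polynomial and spline limits for radial interpolants \cite{driscoll,song}. Barthelm\'e et al.\ (2023) showed that regression tends to a model with an unpenalized polynomial part, and that cross-validation can favor this limit \cite{barthelme}. Lim et al.\ (2002) constructed designs for the flat limit of the Gaussian kernel \cite{lim}. The choice between replicates and new sites has been studied separately from these questions \cite{binois,wang}.

Finitely smooth product kernels raise two difficulties. First, their unpenalized part is infinite-dimensional: it contains all functions of $d-1$ variables. The number of degrees of freedom it takes depends on which design points share coordinates, and fill distance and separation do not detect this. Second, the kernel matrix of a general design has no Kronecker structure, so the spectral computation of \cite{mu} is unavailable.

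We identify the unpenalized part for an arbitrary design and show that its dimension determines the scale-uniform risk. The design problem then becomes an extremal problem for finite sets. Its solution shows that the guarantee of \cite{mu} can be improved to $d\sigma^2N^{-1/d}$, and that no design without replicates does better. A smoother kernel leaves the exponent unchanged and can only increase the constant. We also characterize the designs on which $M_N\to\infty$ remains sufficient, and find the trade-off between replication and run size.

Section \ref{sec:fixed} analyzes the flat limit of a fixed design. Section \ref{sec:main} contains the results on optimal designs. Section \ref{sec:examples} evaluates several examples, and Section \ref{sec:discussion} lists what remains open. All proofs are collected in the Appendix.

\section{Fixed-sample risk at long correlation ranges}\label{sec:fixed}

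The indices $i$ in \eqref{nr} are called runs, and the distinct points among the $\x_i$ are called sites. A design is unreplicated if each site carries one run. Throughout, $d\geqslant2$ is fixed and the next two assumptions are in force.

\begin{assumption}
The noise vector has $\E\eps=\bs0$ and $\E(\eps\eps')=\sigma^2\I_N$, with $\sigma>0$ fixed.
\end{assumption}

\begin{assumption}
For a fixed $\nu>0$, the kernel is $K_\theta(\x,\bs z)=\prod_{r=1}^dk_\theta(x_r-z_r)$, where $k_\theta$ is the Mat\'ern correlation function
\[
k_\theta(t)=\int_{\mathbb R}e^{\ii\omega t}s_\theta(\omega)\,d\omega,\qquad
s_\theta(\omega)=\frac{c_\nu\theta^{2\nu}}{(\theta^2+\omega^2)^{\nu+1/2}},\qquad k_\theta(0)=1.
\]
The signal $f$ belongs to $\Hs_1$, where $\Hs_\theta$ is the reproducing kernel Hilbert space of $K_\theta$ on $D$.
\end{assumption}

Put $p=\lfloor\nu\rfloor+1$. The setting of \cite{mu} is $\nu=1/2$, for which $k_\theta(t)=e^{-\theta|t|}$, $p=1$, and $\Hs_1$ is the mixed first-order Sobolev space.

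For $\rho>0$, the estimator $\hat f$ minimizes $\sum_i\{y_i-g(\x_i)\}^2+\rho\norm g_{\Hs_\theta}^2$ over $g\in\Hs_\theta$. Its fitted vector is $\hat\f=\Sm\y$, where $\Sm=\R_\theta(\R_\theta+\rho\I_N)^{-1}$ and $\R_\theta=(K_\theta(\x_i,\x_j))_{i,j}$. Write $\f=(f(\x_i))_i$ and $\norm{\bs v}_N^2=\norm{\bs v}^2/N$. The pointwise, training-point, and integrated risks are
\[
e(\x)=\E\{\hat f(\x)-f(\x)\}^2,\qquad
\Risk(\theta,\rho)=\frac1N\sum_{i=1}^Ne(\x_i),\qquad
\Loss(\theta,\rho)=\int_De(\x)\,d\x .
\]

A line will always mean a line parallel to a coordinate axis. Let $U_X\subset\mathbb R^N$ be spanned by the vectors
\[
\bigl(x_{ir}^k\,\mathbf 1\{\x_i\in\Lambda\}\bigr)_{i=1}^N,\qquad
1\leqslant r\leqslant d,\quad 0\leqslant k<p,\quad \Lambda\text{ a line in direction }r.
\]
Let $\Pm$ be the orthogonal projection onto $U_X$. We call
\[
\tau_X=N^{-1}\dim U_X
\]
the \emph{unpenalized fraction} of $X$. If $N_r$ is the number of distinct points left after deleting coordinate $r$, then $N_r$ lines in direction $r$ meet the design, and so
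\begin{equation}\label{sandwich}
\max_rN_r\leqslant N\tau_X\leqslant p\sum_{r=1}^dN_r .
\end{equation}

Let $\Pi_0$ be the orthogonal projection of $L_2[0,1]$ onto the polynomials of degree less than $p$, and let $\Pi=(\mathrm{id}-\Pi_0)^{\otimes d}$. For $p=1$, $\Pi f$ is the $d$-factor interaction in the functional ANOVA of $f$. Its size, and the analogue on the design, are
\[
a(f)=\norm{\Pi f}_{L_2}^2,\qquad a_X(f)=\norm{(\I_N-\Pm)\f}_N^2 .
\]
The first theorem says that at long range the estimator must either reproduce all the noise in $U_X$ or lose $\Pi f$ entirely.

\begin{theorem}\label{th:flat}
Fix $X$. In (i) and (ii), $(\theta,\rho)$ runs through a sequence with $\theta\to0$.
\begin{enumerate}
\item If $\rho/\theta^{2\nu d}$ is bounded, then $\Pm\Sm\to\Pm$. Hence $\liminf e(\x_i)\geqslant\sigma^2\Pm_{ii}$ for each $i$, and $\liminf\Risk\geqslant\sigma^2\tau_X$.
\item If $\rho/\theta^{2\nu d}\to\infty$, then $\Pi\hat f\to0$ uniformly on $D$ for every $\y$. Moreover, $\liminf\Loss\geqslant a(f)$ and $\liminf\Risk\geqslant a_X(f)$.
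\item Suppose that the sites lie in $\{0,1/L,\ldots,1\}^d$ and $a(f)>0$. There is $c=c(d,\nu,\sigma,f)>0$ such that, for all $\theta\leqslant cN^{-1/(2\nu)}L^{1-d}$ and all $\rho>0$, either $\Risk\geqslant\sigma^2\tau_X/(4dp)$ or $\Loss\geqslant a(f)/4$.
\end{enumerate}
\end{theorem}

Every sequence has a subsequence of type (i) or (ii). Therefore
\begin{align}
\liminf_{\theta\downarrow0}\,\inf_{\rho>0}\max\{\Risk,\Loss\}&\geqslant\min\{\sigma^2\tau_X,\,a(f)\},\label{both}\\
\liminf_{\theta\downarrow0}\,\inf_{\rho>0}\Risk&\geqslant\min\{\sigma^2\tau_X,\,a_X(f)\}.\label{train}
\end{align}
The same argument can be applied to each $\y$ separately. For any data-driven penalty it gives
\[
\liminf_{\theta\downarrow0}\max\bigl\{\norm{\hat\f-\f}_N^2,\norm{\hat f-f}_{L_2}^2\bigr\}\geqslant\min\bigl\{\norm{\Pm\eps}_N^2,\,a(f)\bigr\}.
\]
Part (iii) shows that, for designs specified to polynomial precision, the obstruction is already present at polynomially small scales.

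\section{Scale-uniform risk and optimal designs}\label{sec:main}

We now ask for one guarantee that holds at all long ranges.

\begin{definition}\label{def}
A penalty rule is a positive function $\rho(\theta)$, which may depend on $X$, $f$, and $\sigma$. It is degenerate if $\rho(\theta)/\theta^{2\nu d}\to\infty$ as $\theta\downarrow0$. The scale-uniform risk of $X$ is
\[
\Risk^*(X)=\inf_{\rho(\cdot)\ \mathrm{nondegenerate}}\ \sup_{0<\theta\leqslant1}\Risk(\theta,\rho(\theta)).
\]
\end{definition}

The rule of \cite{mu}, which is $N\theta^d/\log N$ for $\theta\leqslant1$, is nondegenerate. By Theorem \ref{th:flat}(ii), so is every rule with $\sup_{\theta\leqslant1}\Loss<a(f)$. The next theorem evaluates $\Risk^*$ for all designs.

\begin{theorem}\label{th:risk}
Let $\beta=(2\nu+1)/(2\nu+2)$. For every design with $N\geqslant2$ runs,
\[
\sigma^2\tau_X\leqslant\Risk^*(X)\leqslant\sigma^2\tau_X+C\bigl(\sigma^2+\norm f_{\Hs_1}^2\bigr)N^{-\beta}(\log N)^{2d-2},
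\]
where $C$ depends only on $d$ and $\nu$. The upper bound holds for the rule
\begin{equation}\label{rule}
\rho(\theta)=N^{1-\beta}\theta^{2\nu d},\qquad 0<\theta\leqslant1 .
\end{equation}
\end{theorem}

This identifies the designs to which the sufficiency of the local-sample-size condition extends.

\begin{theorem}\label{th:criterion}
For a fixed $f$ and a sequence of designs with $N\to\infty$, the following are equivalent.
\begin{enumerate}
\item There are nondegenerate rules $\rho_N(\cdot)$ such that $\Risk(\theta_N,\rho_N(\theta_N))\to0$ for every scale sequence with $M_N=N/\theta_N^d\to\infty$.
\item $N_r/N\to0$ for $r=1,\ldots,d$.
\end{enumerate}
If (ii) fails and $a(f)>0$, there is a sequence $\theta_N\to0$ along which no penalties make both $\Risk$ and $\Loss$ tend to zero.
\end{theorem}

Thus the design must collapse whenever one factor is deleted. Designs for computer experiments are usually built to avoid exactly this.

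Our main theorem finds the best unreplicated design.

\begin{theorem}\label{th:optimal}
Let $f$ be fixed.
\begin{enumerate}
\item Every unreplicated design with $N$ runs satisfies
\[
\Risk^*(X)\geqslant\sigma^2\tau_X\geqslant\sigma^2\bigl\{1-(1-pN^{-1/d})_+^d\bigr\}=(1+o(1))\,dp\,\sigma^2N^{-1/d}.
\]
\item On the grid $\{1/n,\ldots,1\}^d$ with $N=n^d\to\infty$, the rule \eqref{rule} gives
\[
\sup_{\theta\leqslant1}\Risk\sim dp\,\sigma^2N^{-1/d},\qquad \sup_{\theta\leqslant1}\Loss=O(N^{-1/d}).
\]
If $a(f)>0$, then also $\sup_{\theta\leqslant1}\inf_{\rho>0}\Risk\sim dp\,\sigma^2N^{-1/d}$, with no restriction on the penalty.
\item Suppose that a sequence of unreplicated designs has $\Risk^*(X)\leqslant(1+o(1))\,dp\,\sigma^2N^{-1/d}$. Then there are sets $B_1,\ldots,B_d\subset[0,1]$ with $|B_r|\sim N^{1/d}$ and
\[
|X\,\triangle\,(B_1\times\cdots\times B_d)|=o(N).
\]
\end{enumerate}
\end{theorem}

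Since $\beta>1/2\geqslant1/d$, the remainder in Theorem \ref{th:risk} is negligible, and $\Risk^*(X)\sim\sigma^2\tau_X$ along every sequence of unreplicated designs. The variance bound in \cite[Lemma 4]{mu} contains a term of order $n^{-1}$. Theorem \ref{th:optimal} shows that no rearrangement of the points removes it.

Designs that spread their low-dimensional projections do worse, by an amount that can be determined exactly. For an integer $q$ and a finite set $Y\subset(0,1]^d$, define the tiled design
\begin{equation}\label{tile}
X(q,Y)=\bigl\{(\bs i+\bs z)/q:\ \bs i\in\{0,\ldots,q-1\}^d,\ \bs z\in Y\bigr\}.
\end{equation}

\begin{theorem}\label{th:oa}
Let $1\leqslant t\leqslant d-1$, and let $q\geqslant1$ satisfy $q\geqslant dp(1+\log q)$. If $X$ is unreplicated and at most $q^{d-t}$ sites share the values of any $t$ coordinates, then
\[
\tau_X\geqslant1-(1-p/q)^d .
\]
For integer $q$, equality holds for $X(q,Y)$ whenever no two points of $Y$ agree in $t$ coordinates.
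\end{theorem}

In particular, unreplicated orthogonal arrays of strength $t<d$ and large index $\lambda$ have scale-uniform risk at least about $dp\,\sigma^2\lambda^{-1/(d-t)}$, however many runs they contain.

We finally allow replicates. Take $\nu=1/2$ and consider the maximum mean squared prediction error
\[
\mathcal G(X)=\sup_{0<\theta\leqslant1}\ \inf_{\rho>0}\ \sup_{\norm f_{\Hs_1}\leqslant1}\ \sup_{\x\in D}e(\x),
\]
in which all penalties are allowed. Let $N(\eta,m)$ be the smallest run size of a design with at most $m$ runs per site and $\mathcal G(X)\leqslant\eta$.

\begin{theorem}\label{th:rep}
Let $\nu=1/2$ and $d\geqslant3$. There are positive constants $c,C,\eta_0$, depending only on $d$ and $\sigma$, such that for $\eta\leqslant\eta_0$ and integers $1\leqslant m\leqslant1/\eta$,
\[
c\,\eta^{-d}m^{2-d}\leqslant N(\eta,m)\leqslant C\kappa^{4d^2+d}\,\eta^{-d}m^{2-d},
\qquad \kappa=\frac{\log(2/\eta)}{\log\{2/(m\eta)\}} .
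\]
The upper bound is attained by a replicated sparse grid with $\rho=\theta^d$. For $m>1/\eta$, we still have $N(\eta,m)\geqslant c\eta^{-2}$.
\end{theorem}

If $m\leqslant\eta^{-s}$ with $s<1$, then $\kappa\leqslant1/(1-s)$ and the bounds match up to constants. In all cases $\kappa\leqslant\log_2(2/\eta)$. As $m$ grows from $1$ to $1/\eta$, the run size thus falls from order $\eta^{-d}$ to $\eta^{-2}$ times a power of a logarithm.

This gain comes entirely from uniformity in the scale. On a range $\theta_0\leqslant\theta\leqslant1$, the worst-case error with $\rho=\theta^d$ is continuous in the design. The replicates could then be moved slightly apart at no cost in order.

Sanz-Alonso (2026) considered isotropic Mat\'ern kernels and quasi-uniform designs on the torus \cite{sanz}. For targets at most twice as smooth as the kernel, he showed that lengthening the kernel beyond the target lengthscale, up to the size of the torus, does not change the order of the oracle risk. Our results concern product kernels and unbounded ranges, where the penalty cannot compensate in this way.

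The proofs use several known ideas. For $p=1$ and an unreplicated design, $U_X^\perp$ is the top homology of the balanced complex whose facets are the sites. Chong and Nevo (2021) determined its largest possible dimension \cite[Theorem 3.5]{chong}, so the combinatorial inequality in Theorem \ref{th:optimal}(i) is theirs in that case. We give a short proof for all $p$ using the estimable monomials of Pistone and Wynn (1996) \cite{pistone}. Part (iii) uses the stability theorem of Ellis et al.\ (2016) for the Loomis--Whitney inequality \cite{ellis}. Theorem \ref{th:rep} uses Smolyak's construction, whose connection with kernel interpolation is well known \cite{ww,plumlee}.

\section{Numerical examples}\label{sec:examples}

Let $Y$ be a Latin hypercube, so that no two of its points share a coordinate. The proof of Theorem \ref{th:oa} shows that $X(q,Y)$ has $\tau_X=1-(1-p/q)_+^d$ for every integer $q\geqslant1$. Table \ref{tab} evaluates this formula for $d=4$ and $N=65536$. By Theorem \ref{th:optimal}(i), no unreplicated design of this size improves on the first row. The value $1$ corresponds to the risk of the unsmoothed data.

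\begin{table}[ht]
\centering
\caption{The unpenalized fraction $\tau_X$ for $d=4$ and $N=65536$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Design&$\nu=1/2$&$\nu=3/2$&$\nu=5/2$\\
\midrule
Grid, $q=16$&0.228&0.414&0.564\\
Tiled, $q=8$&0.414&0.684&0.847\\
Tiled, $q=4$&0.684&0.938&0.996\\
Latin hypercube, $q=1$&1&1&1\\
\bottomrule
\end{tabular}
\end{table}

Next take $\nu=1/2$, $q=2$, and $f(\x)=x_1\cdots x_d$. The design $X(2,Y)$ consists of the vertices of cubes of side $1/2$, and $U_X^\perp$ is spanned by the alternating sign vectors of these cubes. Each such vector has squared norm $2^d$ and inner product $\pm2^{-d}$ with $\f$. Hence $a_X(f)=16^{-d}$, and \eqref{train} gives
\[
\liminf_{\theta\downarrow0}\,\inf_{\rho>0}\Risk\geqslant\min\{\sigma^2(1-2^{-d}),16^{-d}\}
\]
at every run size. Since $Y$ can be arbitrarily close to a grid, so can $X(2,Y)$. An arbitrarily small perturbation of the grids in \cite{mu} therefore destroys their criterion, in their own definition of consistency and for all penalties.

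For arbitrary designs, the restriction in Definition \ref{def} cannot be dropped. The diagonal design $\x_i=(i/N,\ldots,i/N)$ has $\tau_X=1$. For $\nu=1/2$, however, its kernel matrix is that of a one-dimensional grid at scale $d\theta$. By \cite[Theorem 3]{mu}, a degenerate rule makes the training-point risk for $x_1\cdots x_d$ tend to zero along every bounded scale sequence, although nothing is observed off the diagonal.

\section{Discussion}\label{sec:discussion}

The tolerance to long ranges found in \cite{mu} depends on the collapsing projections of the grid. Without replicates, the grid is optimal for this purpose and essentially unique, and its rate is $N^{-1/d}$. With enough replicates, a dimension-free exponent is recovered.

Three questions remain. First, our lower bounds involve the error at the training points, either on average or through the maximum over $D$. We have not proved the same barrier for the integrated risk alone. Second, Theorem \ref{th:rep} is limited to the exponential kernel, and it leaves a gap of at most a power of a logarithm when $m=\eta^{-1+o(1)}$. Third, the lower bounds concern the least favorable scale, and do not say how often a data-driven choice of $\theta$ comes near it.

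\section*{Appendix: Proofs}

Constants $c,C$ depend only on $d$ and $\nu$ unless stated otherwise. For a multi-index, $|\bs j|=\sum_rj_r$. For a finite signed measure $\mu$, put $\hat\mu(\bs\omega)=\int e^{\ii\bs\omega'\x}d\mu(\x)$ and
\[
[\mu]_\theta^2=\iint K_\theta\,d\mu\,d\mu=\int|\hat\mu(\bs\omega)|^2\prod_rs_\theta(\omega_r)\,d\bs\omega .
\]
Then $[\mu]_\theta$ is the norm of the functional $g\mapsto\mu(g)$ on $\Hs_\theta$. We use the same notation in one dimension, so that $[\otimes_r\mu_r]_\theta=\prod_r[\mu_r]_\theta$. The unit mass at $\x$ is $\delta_{\x}$.

\subsection*{Proofs in Section \ref{sec:fixed}}

The first lemma records how these norms depend on the scale.

\begin{lemma}\label{lem:basic}
Let $0<\theta\leqslant1$.
\begin{enumerate}
\item The quantity $\theta^{-2\nu d}[\mu]_\theta^2$ is nonincreasing in $\theta$, and $\norm g_{\Hs_\theta}\leqslant\theta^{-\nu d}\norm g_{\Hs_1}$. This also holds for $d=1$.
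\item If a measure $\mu$ on an interval of length $h$ annihilates the polynomials of degree less than $p$, then $[\mu]_\theta\leqslant C(\theta h)^\nu\norm\mu_{\mathrm{TV}}$.
\item The matrix of $k_\theta$ on $\{0,1/L,\ldots,1\}$ has smallest eigenvalue at least $c(\theta/L)^{2\nu}$.
\item $\sup_D|\Pi\hat f|^2\leqslant C\theta^{2\nu d}\norm\y^2/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\theta^{-2\nu}s_\theta(\omega)$ decreases in $\theta$. The norm inequality follows by duality.

(ii) Taylor's formula gives $|\hat\mu(\omega)|\leqslant\norm\mu_{\mathrm{TV}}\min\{1,|h\omega|^p\}$. Integrate the square against $s_\theta(\omega)\leqslant c_\nu\theta^{2\nu}|\omega|^{-2\nu-1}$. The integral converges because $p>\nu>0$.

(iii) Restricting the Fourier integral to $|\omega|\leqslant\pi L$ gives
\[
\Bigl[\sum_lv_l\delta_{l/L}\Bigr]_\theta^2\geqslant2\pi L\,s_\theta(\pi L)\norm{\bs v}^2\geqslant c(\theta/L)^{2\nu}\norm{\bs v}^2.
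\]

(iv) The functional $g\mapsto\Pi g(\x)$ is a product of $d$ measures as in (ii), with $h=1$ and bounded total variation. Also $\norm{\hat f}_{\Hs_\theta}^2=\y'\R_\theta(\R_\theta+\rho\I_N)^{-2}\y\leqslant\norm\y^2/(4\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flat}]
(i) Suppose $\rho\leqslant A\theta^{2\nu d}$ and fix $\y$. The residual $\bs u=(\I_N-\Sm)\y=\rho(\R_\theta+\rho\I_N)^{-1}\y$ satisfies
\[
\norm{\bs u}\leqslant\norm\y,\qquad\theta^{-2\nu d}\bs u'\R_\theta\bs u\leqslant A\norm\y^2/4 .
\]
Let $\bs v$ be a limit point of the residuals. By Lemma \ref{lem:basic}(i), $\vartheta^{-2\nu d}\bs v'\R_\vartheta\bs v\leqslant A\norm\y^2/4$ for each fixed $\vartheta\in(0,1]$. Monotone convergence as $\vartheta\downarrow0$ gives
\[
\int\Bigl|\sum_iv_ie^{\ii\bs\omega'\x_i}\Bigr|^2\prod_r|\omega_r|^{-2\nu-1}d\bs\omega<\infty .
\]
Fix $r$, and let the subscript $-r$ denote deletion of coordinate $r$. For almost every $\bs\omega_{-r}$, the integral over $\omega_r$ is finite. The exponential sum is analytic in $\omega_r$, so it vanishes at $\omega_r=0$ to an order greater than $\nu$, hence at least $p$. Thus
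\[
\sum_iv_ix_{ir}^k\exp(\ii\bs\omega_{-r}'\x_{i,-r})=0,\qquad0\leqslant k<p .
\]
Distinct exponentials are linearly independent, so $\sum_{\x_i\in\Lambda}v_ix_{ir}^k=0$ for each line $\Lambda$ in direction $r$. Therefore $\Pm\bs v=\bs0$. As the limit point and $\y$ were arbitrary, $\Pm\Sm\to\Pm$.

With $\bs e_i$ the $i$th unit vector, the variance of $\hat f(\x_i)$ is
\[
\sigma^2\norm{\Sm\bs e_i}^2\geqslant\sigma^2\norm{\Pm\Sm\bs e_i}^2\longrightarrow\sigma^2\Pm_{ii}.
\]
Averaging over $i$ gives the bound on $\Risk$.

(ii) Lemma \ref{lem:basic}(iv) gives the uniform convergence, and also $\E\sup_D|\Pi\hat f|^2\to0$. Each term in the expansion of $\hat f-\Pi\hat f$ is a polynomial of degree less than $p$ in some coordinate, so its vector of values lies in $U_X$. Projecting by $\Pi$ and by $\I_N-\Pm$, we obtain
\begin{equation}\label{proj}
\norm{\hat f-f}_{L_2}\geqslant a(f)^{1/2}-\sup_D|\Pi\hat f|,\qquad
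\norm{\hat\f-\f}_N\geqslant a_X(f)^{1/2}-\sup_D|\Pi\hat f| .
\end{equation}
Minkowski's inequality gives both claims.

(iii) By \eqref{sandwich}, some $r$ has $N_r\geqslant N\tau_X/(dp)$. The kernel $k_\theta(s-t)-k_\theta(s)k_\theta(t)$ is a conditional covariance and hence positive semidefinite. Using this in coordinate $r$ and Lemma \ref{lem:basic}(iii) in the others gives
\[
\bs v'\R_\theta\bs v\geqslant c(\theta/L)^{2\nu(d-1)}\sum_\Lambda\Bigl\{\sum_{\x_i\in\Lambda}v_ik_\theta(x_{ir})\Bigr\}^2,
\]
where $\Lambda$ runs over the $N_r$ occupied lines in direction $r$. These lines are disjoint, and $k_\theta\geqslant k_1(1)>0$ on $[0,1]$. So $\R_\theta$ has at least $N_r$ eigenvalues no smaller than $\gamma=c'(\theta/L)^{2\nu(d-1)}$.

If $\rho\leqslant\gamma$, then $\Risk\geqslant\sigma^2\tr(\Sm^2)/N\geqslant\sigma^2N_r/(4N)$. If $\rho>\gamma$, Lemma \ref{lem:basic}(iv) gives
\[
\E\sup_D|\Pi\hat f|^2\leqslant C\bigl(\sigma^2+\norm f_{\Hs_1}^2\bigr)N\theta^{2\nu}L^{2\nu(d-1)}.
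\]
This is at most $a(f)/4$ in the stated range of $\theta$, and \eqref{proj} yields $\Loss\geqslant a(f)/4$.
\end{proof}

\subsection*{Proofs in Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{th:risk}]
For a nondegenerate rule, $\rho(\theta)/\theta^{2\nu d}$ is bounded along some sequence $\theta\to0$. The lower bound follows from Theorem \ref{th:flat}(i).

Comparing the penalized objective for noiseless data with its value at $g=f$ bounds the squared bias. This gives
\begin{equation}\label{bv}
\Risk\leqslant\frac\rho N\norm f_{\Hs_\theta}^2+\frac{\sigma^2}N\tr\Sm .
\end{equation}
Put $\lambda=N^{1-\beta}$ and $\rho=\lambda\theta^{2\nu d}$. By Lemma \ref{lem:basic}(i), the first term is at most $N^{-\beta}\norm f_{\Hs_1}^2$. Since $\Sm\preceq\I_N$ and $\Sm\preceq\R_\theta/\rho$, every subspace $V\subset\mathbb R^N$, with projection $\Pm_V$, satisfies
\begin{equation}\label{trace}
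\tr\Sm\leqslant\dim V+\rho^{-1}\tr\{(\I_N-\Pm_V)\R_\theta\}.
\end{equation}

To choose $V$, fix $p$ distinct nodes in $(0,1)$. On each dyadic interval of length $2^{-j}$, let $Q_jg$ be the polynomial of degree less than $p$ that interpolates $g$ at the rescaled nodes. Put $\Delta_j=Q_j-Q_{j-1}$ for $j\geqslant1$. Its range has dimension at most $p2^j$. By Lemma \ref{lem:basic}(ii), the functionals $\Delta_jg(t)$ and $(g-Q_jg)(t)$ have norm at most $C\theta^\nu2^{-\nu j}$. Hence, with $\Delta_{\bs j}=\otimes_r\Delta_{j_r}$,
\[
(\mathrm{id}-Q_0)^{\otimes d}=\sum_{\bs j\geqslant\bs1}\Delta_{\bs j}
\]
as functionals at each point of $D$, and the term $\bs j$ has norm at most $C\theta^{\nu d}2^{-\nu|\bs j|}$.

Let $J=d+\lceil\log_2\lambda\rceil$. Let $V$ be spanned by $U_X$ and the ranges of the $\Delta_{\bs j}$ with $|\bs j|\leqslant J$, evaluated on the design. Then $\dim V\leqslant N\tau_X+C2^JJ^{d-1}$.

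Let $\xi$ be a centered Gaussian field with covariance $K_\theta$. The values of $\xi-(\mathrm{id}-Q_0)^{\otimes d}\xi$ form a vector in $U_X$. Modulo $V$, the values of $\xi$ therefore agree with those of $\sum_{|\bs j|>J}\Delta_{\bs j}\xi$. This sum has standard deviation at most $C\theta^{\nu d}2^{-\nu J}J^{d-1}$ at each point, so
\[
\tr\{(\I_N-\Pm_V)\R_\theta\}=\E\norm{(\I_N-\Pm_V)(\xi(\x_i))_i}^2\leqslant CN\theta^{2\nu d}2^{-2\nu J}J^{2d-2}.
\]
Because $N\lambda^{-2\nu-1}=\lambda$, \eqref{trace} gives $\tr\Sm\leqslant N\tau_X+C\lambda J^{2d-2}$. Substitution in \eqref{bv} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:criterion}]
By \eqref{sandwich}, condition (ii) is equivalent to $\tau_X\to0$. Suppose that it holds. Theorem \ref{th:risk} covers $\theta\leqslant1$. For $\theta>1$, the argument of \cite{mu} works on any design. Indeed, $s_\theta(\omega)=\theta^{-1}s_1(\omega/\theta)\geqslant\theta^{-1}s_1(\omega)$ gives $\norm f_{\Hs_\theta}^2\leqslant\theta^d\norm f_{\Hs_1}^2$, and $\tr\Sm\leqslant N/\rho$. With $\rho=M_N^{2/3}$, \eqref{bv} is $O(M_N^{-1/3})$. This proves (i).

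Conversely, for any nondegenerate rules, Theorem \ref{th:risk} provides $\theta_N\leqslant1$ at which the risk is at least $\sigma^2\tau_X/2$. These scales have $M_N\to\infty$, so (i) forces $\tau_X\to0$. The last assertion follows by applying \eqref{both} at each $N$.
\end{proof}

The next two lemmas bound the unpenalized fraction from below.

\begin{lemma}\label{lem:bm}
If $X$ is unreplicated, then $\dim U_X^\perp\leqslant(N^{1/d}-p)_+^d$. Equality holds for a product of $d$ sets of equal size.
\end{lemma}

\begin{proof}
Order the monomials by degree and then lexicographically. Let $\Gamma\subset\mathbb Z_{\geqslant0}^d$ consist of the exponents of those monomials that are not, on $X$, linear combinations of earlier ones. These monomials form a basis of the functions on $X$, so $|\Gamma|=N$. Multiplying a linear relation by a variable preserves the order of its terms. Hence $\Gamma$ is closed under decreasing coordinates.

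Let $\Gamma'=\{\bs\alpha\in\mathbb Z_{\geqslant0}^d:\bs\alpha+p\bs1\in\Gamma\}$. A monomial with some exponent below $p$ gives a vector in $U_X$, so $\dim U_X^\perp\leqslant|\Gamma'|$. The closure property gives
\[
(\Gamma'+[0,1]^d)+[0,p]^d\subset\Gamma+[0,1]^d .
\]
The Brunn--Minkowski inequality states that $\mathrm{vol}(A+B)^{1/d}\geqslant\mathrm{vol}(A)^{1/d}+\mathrm{vol}(B)^{1/d}$ for nonempty compact sets. If $\Gamma'$ is nonempty, it yields $|\Gamma'|^{1/d}+p\leqslant N^{1/d}$.

For a product of sets of size $n$, $U_X^\perp$ is a tensor product of $d$ spaces of dimension $(n-p)_+$.
\end{proof}

Write $\ell_r(\x)$ for the number of runs on the line through $\x$ in direction $r$.

\begin{lemma}\label{lem:lines}
Let $X$ be unreplicated and let $\bs Z$ be uniform on $X$. Then
\begin{equation}\label{order}
1-\tau_X\leqslant\E\prod_{r=1}^d\Bigl(1-\frac p{\ell_r(\bs Z)}\Bigr)_+ .
\end{equation}
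If $0\leqslant t<d$ and at most $q^{d-t}$ sites share the values of any $t$ coordinates, then
\begin{equation}\label{entropy}
\frac1d\sum_{r=1}^d\E\log\ell_r(\bs Z)\leqslant\log q .
\end{equation}
\end{lemma}

\begin{proof}
Order the values taken by each coordinate uniformly at random, independently across coordinates, and order the sites lexicographically. By Gaussian elimination, $\dim U_X^\perp$ is the number of sites that come last in the support of some nonzero $\bs v\in U_X^\perp$.

Let $\x$ be such a site. On each line through $\x$, the vector $\bs v$ is nonzero and orthogonal to the polynomials of degree less than $p$, so it has at least $p+1$ nonzero entries. Thus $\x$ has at least $p$ predecessors on each of its $d$ lines. For a given site these $d$ events are independent, with probabilities $(1-p/\ell_r(\x))_+$. Taking expectations gives \eqref{order}.

The second claim is the usual argument for Han's inequality \cite{han}. With $H$ denoting entropy, $\E\log\ell_r(\bs Z)=H(Z_r\mid\bs Z_{-r})$. For a set $u$ of $t$ coordinates, the chain rule gives
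\[
\sum_{r\notin u}H(Z_r\mid\bs Z_{-r})\leqslant H(\bs Z\mid\bs Z_u)\leqslant(d-t)\log q .
\]
Averaging over $u$ gives \eqref{entropy}.
\end{proof}

On the grid, the integrated risk is controlled by the training-point risk at all long ranges.

\begin{lemma}\label{lem:l2}
On $\{1/n,\ldots,1\}^d$ with $n>p$, we have $\Loss\leqslant C(\Risk+n^{-2\nu-1}\norm f_{\Hs_1}^2)$ for all $\theta\leqslant1$ and $\rho>0$.
\end{lemma}

\begin{proof}
We first work in one dimension. For $s\in[0,p+1]$, let $\mu_s(g)$ be $g(s/n)$ minus the value at $s/n$ of the polynomial that interpolates $g$ at $1/n,\ldots,(p+1)/n$. This measure has bounded total variation and annihilates polynomials of degree at most $p$. Since $2p+2\geqslant2\nu+1$,
\[
|\hat\mu_s(\omega)|^2s_\theta(\omega)\leqslant C\theta^{2\nu}(n+|\omega|)^{-2\nu-1}.
\]
The $2\pi n$-periodization of the right side is at most $C\theta^{2\nu}n^{-2\nu-1}$. Let $\mu_{s,l}$ be the translate of $\mu_s$ by $l/n$, for $0\leqslant l\leqslant n-p-1$. Parseval's identity gives $[\sum_lv_l\mu_{s,l}]_\theta^2\leqslant C(\theta/n)^{2\nu}\norm{\bs v}^2$. By duality, $\sum_l\mu_{s,l}(g)^2\leqslant C(\theta/n)^{2\nu}\norm g_{\Hs_\theta}^2$, and so
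\[
\sum_lg\Bigl(\frac{l+s}n\Bigr)^2\leqslant C\sum_{k=1}^ng(k/n)^2+C(\theta/n)^{2\nu}\norm g_{\Hs_\theta}^2 .
\]
Integrating over $s$ and dividing by $n$ gives
\begin{equation}\label{sampling}
\norm g_{L_2}^2\leqslant\frac Cn\sum_{k=1}^ng(k/n)^2+C\theta^{2\nu}n^{-2\nu-1}\norm g_{\Hs_\theta}^2 .
\end{equation}

Let $\Int$ be interpolation with $k_\theta$ on the grid. By Lemma \ref{lem:basic}(iii), $\norm{\Int\bs v}_{\Hs_\theta}^2\leqslant C(n/\theta)^{2\nu}\norm{\bs v}^2$, so \eqref{sampling} gives $\norm{\Int\bs v}_{L_2}\leqslant C\norm{\bs v}_n$. The function $g-\Int g$ vanishes on the grid and has $\Hs_\theta$ norm at most $\theta^{-\nu}\norm g_{\Hs_1}$. Hence $\norm{g-\Int g}_{L_2}\leqslant Cn^{-\nu-1/2}\norm g_{\Hs_1}$.

In $d$ dimensions, use
\[
\mathrm{id}-\Int^{\otimes d}=\sum_{r=1}^d\Int^{\otimes(r-1)}\otimes(\mathrm{id}-\Int)\otimes\mathrm{id}^{\otimes(d-r)}
\]
and the fact that operator norms multiply under Hilbert tensor products. Since $\hat f=\Int^{\otimes d}\hat\f$, we get $\norm{\hat f-f}_{L_2}\leqslant C\norm{\hat\f-\f}_N+Cn^{-\nu-1/2}\norm f_{\Hs_1}$.
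\end{proof}

\begin{proof}[Proof of Theorem \ref{th:optimal}]
(i) Combine Theorem \ref{th:risk} and Lemma \ref{lem:bm}.

(ii) The grid has $\tau_X\sim dp/n$. The first two claims follow from Theorem \ref{th:risk}, the inequality $\beta>1/d$, and Lemma \ref{lem:l2}. Let $\Pi_{0,n}$ be least squares fitting by polynomials of degree less than $p$ on $\{1/n,\ldots,1\}$. Then $a_X(f)$ is the mean square of $(\mathrm{id}-\Pi_{0,n})^{\otimes d}f$ over the grid. Since $f$ is uniformly continuous, convergence of Riemann sums shows that this function tends uniformly to $\Pi f$. So $a_X(f)\to a(f)>0$, and \eqref{train} gives the last claim.

(iii) Put $n=N^{1/d}$, $W_r=n/\ell_r(\bs Z)$, and $\Phi=n\{1-\prod_r(1-pW_r/n)_+\}$. The hypothesis and Lemma \ref{lem:lines}, with $t=0$ and $q=n$, give
\[
\E\Phi\leqslant n\tau_X\leqslant dp+o(1),\qquad\sum_r\E\log W_r\geqslant0 .
\]
Let $h(w)=w-1-\log w\geqslant0$. We claim that, for large $n$,
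\begin{equation}\label{slack}
\Phi\geqslant p\sum_r(1+\log W_r)+\frac1{2d}\sum_rh(W_r)-(dp)^2n^{-1/3}.
\end{equation}
Write $W=\max_rW_r\leqslant n$. If $W\leqslant n^{1/3}$, Bonferroni's inequality gives $\Phi\geqslant p\sum_rW_r-(dp)^2n^{-1/3}$, which implies \eqref{slack}. If $W>n^{1/3}$, then $\Phi\geqslant\min\{n,pW\}\geqslant W$, whereas the right side of \eqref{slack} is at most $dp(1+\log W)+W/2\leqslant W$.

Taking expectations in \eqref{slack} shows that $\E h(W_r)\to0$. By Jensen's inequality, $\E W_r\to1$. Since $\E W_r=nN_r/N$, we have $N_r\sim n^{d-1}$ for each $r$.

We now use \cite[Corollary 3]{ellis}: if a finite set $X\subset\mathbb Z^d$ satisfies $|X|\geqslant(1-\epsilon)(\prod_rN_r)^{1/(d-1)}$, then some Cartesian product $B=\prod_rB_r$ has $|X\triangle B|\leqslant c(d)\epsilon|X|$. After labeling the coordinate values by integers, this applies with $\epsilon=o(1)$. Labels not used by $X$ can be removed from the $B_r$. Finally, $|B_r|\geqslant|X\cap B|/N_r=(1-o(1))n$ and $\prod_r|B_r|\sim n^d$, so $|B_r|\sim n$.
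\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oa}]
Let $\psi(s)=1-(1-pe^{-s})_+^d$ and $\bar s=d^{-1}\sum_r\log\ell_r(\bs Z)\geqslant0$. By \eqref{order} and two applications of the arithmetic--geometric mean inequality, $\tau_X\geqslant\E\psi(\bar s)$.

The function $\psi$ is nonincreasing, concave on $[0,\log(dp)]$, and convex afterwards. Let $T$ be its tangent at $\log q\geqslant\log(dp)$. Then $T\leqslant\psi$ on the convex part. Also
\[
T(0)\leqslant(dp/q)(1+\log q)\leqslant1=\psi(0),
\]
so $T\leqslant\psi$ on the concave part as well. By \eqref{entropy}, $\tau_X\geqslant T(\E\bar s)\geqslant T(\log q)=1-(1-p/q)^d$.

The design \eqref{tile} is a union of $|Y|$ shifted grids with $q^d$ points each. Sites from different grids cannot agree in $t$ coordinates. So the hypothesis holds, and no line meets two of the grids. Thus $U_X^\perp$ is the direct sum of the corresponding spaces for the grids, and $\tau_X=1-(1-p/q)_+^d$.
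\end{proof}

For the last theorem, $\nu=1/2$, $d\geqslant3$, and constants may also depend on $\sigma$. Given integers $m\geqslant1$ and $q\geqslant4$, put
\[
J=\Bigl\lceil\frac{\log(2m)}{\log q}\Bigr\rceil,\quad b=(2m)^{1/J},\quad
n_j=q\,2^{\lceil j\log_2b\rceil},\quad G_j=\{0,1/n_j,\ldots,1\},\quad j\geqslant0.
\]
We have $2\leqslant b\leqslant q$, because $b=2m$ if $J=1$ and $b\geqslant q^{1/2}$ otherwise. The grids $G_j$ are nested, and $qb^j\leqslant n_j\leqslant2qb^j$. Let $X_{m,q}$ place $m$ runs at each point of
\[
\bigcup_{|\bs j|=J}G_{j_1}\times\cdots\times G_{j_d}.
\]

\begin{lemma}\label{lem:sparse}
The design $X_{m,q}$ has at most $CJ^dm^2q^d$ runs. With $\rho=\theta^d$, it satisfies $e(\x)\leqslant CJ^{4d}/(mq)$ for all $\x\in D$, $\theta\leqslant1$, and $\norm f_{\Hs_1}\leqslant1$.
\end{lemma}

\begin{proof}
The union has at most $(J+1)^d$ grids, each with at most $(3q)^db^J=2m(3q)^d$ points. This gives the run size.

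We first bound the error at a site $\x$. Write $\hat f(\x)=\bs w'\y$. The weights $\bs w=(\R_\theta+\rho\I_N)^{-1}(K_\theta(\x,\x_i))_i$ minimize
\[
F(\bs w)=\theta^{-d}\Bigl[\delta_{\x}-\sum_iw_i\delta_{\x_i}\Bigr]_\theta^2+\norm{\bs w}^2 .
\]
Since $\norm f_{\Hs_\theta}^2\leqslant\theta^{-d}$, we have $e(\x)\leqslant\max\{1,\sigma^2\}\min F$. It suffices to exhibit good weights.

Choose $\bs j$ with $|\bs j|=J$ and $\x\in\prod_rG_{j_r}$. Then $n_{j_r}\geqslant q$ and $\prod_rn_{j_r}\geqslant mq^d$. For $k\geqslant0$, let $\mu_{r,k}$ be the uniform distribution on the points of $G_{j_r}$ within distance $2^{-k}$ of $x_r$. There are at least $2^{-k}n_{j_r}$ such points. Put $\zeta_{r,0}=\mu_{r,0}$ and $\zeta_{r,k}=\mu_{r,k}-\mu_{r,k-1}$ for $k\geqslant1$. Finitely many of these are nonzero, and their sum is $\delta_{x_r}$. Because the supports of the $\mu_{r,k}$ are nested, the $\zeta_{r,k}$ are orthogonal as Euclidean vectors. Hence
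\[
\sum_k\norm{\zeta_{r,k}}^2=1,\qquad\norm{\zeta_{r,k}}^2\leqslant2^k/n_{j_r}.
\]
For $k\geqslant1$, Lemma \ref{lem:basic}(ii) gives $[\zeta_{r,k}]_\theta^2\leqslant C\theta2^{-k}$.

Let $T=\lceil\log_2(mq^{d/2})\rceil$, and let $z$ be the sum of $\otimes_r\zeta_{r,k_r}$ over $\bs k\geqslant\bs1$ with $|\bs k|>T$. The triangle inequality and orthogonality give, respectively,
\[
\theta^{-d}[z]_\theta^2\leqslant CT^{2d-2}2^{-T},\qquad
\norm{\delta_{\x}-z}^2\leqslant\frac dq+\frac{CT^{d-1}2^T}{mq^d}.
\]
Here $d/q$ bounds the contribution of all $\bs k$ with a zero entry. Spread the mass of $\delta_{\x}-z$ at each site equally over its $m$ runs. This divides the squared Euclidean norm by $m$, so
\begin{equation}\label{site}
e(\x)\leqslant C\Bigl(\frac1{mq}+\frac{T^{2d-2}}{mq^{d/2}}\Bigr)\leqslant\frac{CJ^{2d-2}}{mq}.
\end{equation}
The last step uses $T\leqslant CJ\log q$ and $d\geqslant3$.

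Now let $\x\in D$ be arbitrary. Let $\Int_j$ be interpolation with $k_\theta$ on $G_j$. Between adjacent nodes $u<v$,
\[
\Int_jg(t)=\frac{g(u)\sinh\{\theta(v-t)\}+g(v)\sinh\{\theta(t-u)\}}{\sinh\{\theta(v-u)\}},
\]
and the two weights are nonnegative with sum at most $1$. Put $\nabla_0=\Int_0$, $\nabla_j=\Int_j-\Int_{j-1}$, and
\[
\Int=\sum_{|\bs j|\leqslant J}\otimes_r\nabla_{j_r}.
\]
This operator uses only values at sites, with absolute weights summing to at most $CJ^d$. If $u\in G_j$, then $\Int_l$ fixes $k_\theta(\cdot-u)$ for all $l\geqslant j$. By telescoping, $\Int$ fixes every $K_\theta(\cdot,\x_i)$, and therefore
\begin{equation}\label{split}
\hat f-f=\Int(\hat f-f)-(f-\Int f).
\end{equation}
By \eqref{site} and Minkowski's inequality, the first term has mean square at most $CJ^{4d-2}/(mq)$ at $\x$.

For the second term, let $\mu$ be the measure $g\mapsto g(t)-\Int_jg(t)$, and let $u$ be the node nearest to $t$. Lemma \ref{lem:basic}(i) and the optimality of the interpolation weights give
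\[
[\mu]_1^2\leqslant\theta^{-1}[\mu]_\theta^2\leqslant\theta^{-1}[\delta_t-\delta_u]_\theta^2\leqslant1/n_j .
\]
So the functionals $\nabla_jg(t)$ on $\Hs_1$ sum to $\delta_t$. Their norms are at most $1$ for $j=0$ and at most $2(b/q)^{1/2}b^{-j/2}$ for $j\geqslant1$. Since $2\leqslant b\leqslant q$ and $b^J=2m$,
\[
|(f-\Int f)(\x)|\leqslant2^d(b/q)^{1/2}\sum_{|\bs j|>J}b^{-|\bs j|/2}\leqslant CJ^{d-1}(mq)^{-1/2}.
\]
Inserting both bounds in \eqref{split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rep}]
For the upper bound, take $q=\lceil C_1\kappa^{4d}/(m\eta)\rceil$ with $C_1\geqslant4$. Since $\kappa\geqslant1$, $2m\leqslant2/\eta$, and $q\geqslant2/(m\eta)$, we have $J\leqslant2\kappa$. For large enough $C_1$, Lemma \ref{lem:sparse} gives $\mathcal G(X_{m,q})\leqslant\eta$ with at most $C\kappa^{4d^2+d}\eta^{-d}m^{2-d}$ runs.

For the lower bound, let $m\geqslant1$ be arbitrary and suppose that $\mathcal G(X)\leqslant\eta$. Choose a rule under which $e(\x)\leqslant2\eta$ for all $\x$, all $\theta\leqslant1$, and all $f$ in the unit ball of $\Hs_1$. Let $f_0$ be the multiple of $x_1\cdots x_d$ with unit norm, and take $\eta_0<\min\{a(f_0)/2,1/16\}$. By Theorem \ref{th:flat}(ii), the rule is nondegenerate. Theorem \ref{th:flat}(i) then gives $\sigma^2\Pm_{ii}\leqslant2\eta$ for all $i$.

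The indicator of each line belongs to $U_X$, so $\Pm_{ii}\geqslant1/\ell_r(\x_i)$. Every occupied line therefore carries at least $\ell_0=\sigma^2/(2\eta)$ runs, and at least $q_0=\max\{1,\ell_0/m\}$ sites. By induction, every occupied axis-parallel flat of dimension $k$ carries at least $\ell_0q_0^{k-1}$ runs. Indeed, an occupied line in the flat has at least $q_0$ sites, and these lie in disjoint subflats of dimension $k-1$ perpendicular to the line. If the first coordinate takes $L$ values on the design, it follows that
\[
N\geqslant L\,\ell_0\,q_0^{d-2}.
\]

It remains to bound $L$. Some open subinterval of $[0,1]$ of length $\gamma=1/(L+1)$ contains none of these values. Let $\phi$ be the tent function on this interval with slopes $\pm1$, extended by zero. Its squared norm in the one-dimensional space $\Hs_1$ is at most $\frac12\int_{\mathbb R}(\phi'^2+\phi^2)\leqslant\gamma$. Hence
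\[
f(\x)=\gamma^{-1/2}\phi(x_1)\prod_{r=2}^de^{-x_r}
\]
lies in the unit ball. It vanishes on the design, so $\E\hat f=0$, while $\max_Df^2=\gamma/4$. Thus $\gamma\leqslant8\eta$ and $L\geqslant1/(16\eta)$. We conclude that
\[
N\geqslant c\,\eta^{-2}\max\{1,(m\eta)^{-1}\}^{d-2},
\]
which gives both lower bounds.
\end{proof}

\end{document}
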